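# Nonparametric Learning of Equilibrium in Symmetric Affiliated-Value Auctions and Other Games of Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a symmetric game share a recursive kernel estimate of the distribution of actions and respond to it myopically. Each knows his own payoff, which depends on his type, his action and the rank of that action, and satisfies single crossing. Suppose that the kernel is one-sided, that the bandwidth satisfies $h_t\to0$ and $th_t\to\infty$, and that types are equidistributed. We prove convergence to equilibrium from every initial belief in two settings. The first is the Milgrom–Weber first-price auction with risk-neutral bidders, affiliated signals having a smooth positive density, smooth private or interdependent values, and no binding reserve price. The second is a general class of smooth nondegenerate games, which includes large contests, wage posting and price posting. In that class, under strong single crossing and with i.i.d. types, a suitable bandwidth gives mean squared uniform error $O(t^{-1/2}\log t)$.

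## 1. INTRODUCTION

In many markets an action is rewarded according to its rank. A bid wins if it beats the other bids, and a wage attracts workers if it beats other wages. An agent in such a market must forecast a whole distribution, whose shape he has no reason to know and which shifts as forecasts change. A natural learning rule is

$$\xi_t\in\arg\max_b\ \pi(Q_t,b,G_t(b)),\qquad G_{t+1}(b)=G_t(b)+(t+1)^{-1}\big[K((b-\xi_t)/h_t)-G_t(b)\big].$$

Here $G_t$ is the estimated distribution function, $Q_t$ is a private type, $\xi_t$ is the action, $K$ is an integrated kernel and $h_t$ is a bandwidth.

This is the kernel fictitious play of Chen and White (1998, Example 2.4), with observations pooled across agents. Those authors wanted to know whether agents who impose no functional form reach equilibrium whatever their priors, and they left the rate of convergence open. Their theory requires continuous responses and takes the stability of a limiting differential equation as a hypothesis. They apply it to a game with quadratic payoffs. In games of rank, responses are discontinuous, and the limiting equation has rest points that are not equilibria.

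Later work on learning in first-price auctions has concentrated on independent private values. Feng et al. (2021) treat uniformly distributed values after a long exploration phase. Bichler et al. (2023) show that the usual monotonicity and Minty conditions fail. Ahunbay and Bichler (2024) obtain time-average guarantees for no-regret self-play when the prior is strictly concave or strategies are strictly increasing. Bichler, Hierhager and Höhener (2026) prove global convergence of symmetric gradient play in a class of pricing games that includes the independent private values auction. Closest to our procedure is Heymann (2026). For two bidders with independent discrete values and discrete bids, he shows that continuous-time fictitious play can cycle when ties are split, but converges when tied bidders receive nothing. For correlated values, Heymann and Mertikopoulos (2021) report numerical convergence of a type-by-type form of fictitious play, without a proof. We know of no theorem giving global convergence of belief-based learning in the model of Milgrom and Weber (1982) (MW), where signals are affiliated and bidders face the winner's curse.

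This paper provides one. Suppose that bidders know the signal model, pool past bids with a one-sided kernel, and interpret the estimate as coming from an increasing strategy. With smooth primitives and no binding reserve price, their beliefs and current bidding strategies converge to the MW equilibrium from every initial belief (Theorem 5.1). The number of bidders and the strength of affiliation are arbitrary. The result concerns the sampled discrete-time process, with continuous types and bids, and signals may be dependent across auctions. The same method covers every smooth nondegenerate game of rank with single crossing, and there it also yields a rate.

The main difficulty is that payoffs are nonlinear in the belief, so the payoff against the average belief is not the average payoff. We use the fact that best responses are ordinal. Each type's utility can be rescaled so that it lies above the relevant tangent lines in rank, and so that all types value actions alike when each holds his own rank. Total regret in the new units is then a Lyapunov function. The underlying comparison of anticipated with realized payoffs is familiar from Monderer, Samet and Sela (1997) and, for zero-sum games, from Harris (1998). Ahunbay and Bichler (2024) weight regrets across types, and our one-sided kernel plays the part of Heymann's tie rule. We believe the rescaling to be new.

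Section 2 presents the examples. Section 3 defines the algorithm and proves convergence under a high-level condition. Section 4 gives primitive sufficient conditions and a rate. Section 5 returns to the examples, and Section 6 summarizes. All proofs are in the mathematical appendix.

## 2. EXAMPLES

Types are measured by their quantile $q\in[0,1]$. An agent of type $q$ whose action $b$ has rank $r$ receives $\pi(q,b,r)$.

**Example 2.1: (First-Price Auctions with Affiliated Values)**

There are $N\ge2$ risk-neutral bidders. Their signals $X_1,\dots,X_N$ are symmetric and affiliated, and are scaled to have uniform marginals. Let $Y=\max_{j\ne1}X_j$, with conditional density $f(y|x)$ and distribution function $F(y|x)$ given $X_1=x$. Let $v(x,y)$ be bidder 1's expected value given $X_1=x$ and $Y=y$.

If rivals use an increasing strategy that generates the bid distribution $G$, then the bid $b$ wins when $Y\le G(b)$. The bidder therefore maximizes $\pi(q,b,G(b))$, where

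$$\pi(q,b,r)=\int_0^r[v(q,y)-b]\,f(y|q)\,dy .$$

With independent private values this is $[v(q)-b]\,G(b)^{N-1}$, the usual objective in fictitious play. The MW equilibrium is

$$\gamma^*(q)=\int_0^q v(y,y)\,d_y\exp\Big(-\int_y^q\frac{f(z|z)}{F(z|z)}\,dz\Big).\tag{2.1}$$

If bids are published after every auction, will myopic bidders find it? □

**Example 2.2: (Large Contests and Signaling)**

Let $\pi(q,b,r)=W(q,r)-c(q,b)$, where $W$ is the value of the prize given to rank $r$ and $c$ is the cost of effort, as in Olszewski and Siegel (2016). If $W$ is the productivity of a worker of quantile $r$, we obtain Spence's (1973) labor market, with employers who infer ability from a worker's percentile in education. □

**Example 2.3: (Wage and Price Posting)**

Let $\pi(q,b,r)=[p(q)-b]\,\ell(r)$, where $p(q)$ is a firm's largest possible margin. In Burdett and Mortensen (1998), $b$ is the premium over the reservation wage and $\ell(r)=[1+k(1-r)]^{-2}$. In Burdett and Judd (1983), $b$ is the discount from the monopoly price and $\ell(r)=\sum_j j\alpha_jr^{j-1}$, where $\alpha_j$ is the share of consumers who see $j$ prices. With identical firms, Hopkins and Seymour (2002) find dispersed prices unstable under a broad class of learning dynamics. We consider firms with continuously distributed margins. □

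## 3. BASIC ALGORITHM AND CONVERGENCE

We start with the payoffs. Subscripts on $\pi$ denote partial derivatives.

**ASSUMPTION A.1:** The functions $\pi$, $\pi_b$ and $\pi_r$ are continuous on $[0,1]\times[0,\bar b]\times[0,1]$. With $D\equiv\{\pi>0\}$:

(a) $\pi_b<0<\pi_r$ on $D$.

(b) If $(q,b,r)\in D$ and $q'>q$, then $(q',b,r)\in D$ and $m(q',b,r)>m(q,b,r)$, where $m\equiv-\pi_r/\pi_b$.

(c) $\pi(q,0,r)\ge0$; $\pi(q,0,q)>0$ for $q>0$; and $\pi(q,\bar b,r)<\pi(q,0,0)$ whenever $\pi(q,\bar b,r)>0$.

Part (b) is single crossing: higher types will pay more for rank. Part (c) says that the lowest action is safe and that the upper bound on actions does not bind.

A *belief* is a right-continuous distribution function $G$ on $[0,\infty)$. Put

$$U(q,G)\equiv\max_{0\le b\le\bar b}\pi(q,b,G(b)),$$

and let $\beta(q,G)$ be the smallest maximizer. We call $G$ an *equilibrium* if it is continuous and its quantile $G^{-1}(q)$ is a maximizer for every $q\in(0,1)$.

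Only long-run frequencies of types are restricted.

**ASSUMPTION A.2:** The empirical distribution of $Q_1,\dots,Q_t\in[0,1]$ converges to the uniform distribution.

This holds almost surely for any stationary ergodic sequence with uniform marginals. Next come the kernel and the bandwidth.

**ASSUMPTION A.3:** (a) $K$ is a distribution function with $K(0)=0$, $K(1)=1$, and $K(z)\le Lz$ for some $L<\infty$ and all $z\ge0$. (b) $h_t>0$, $h_t\to0$ and $th_t\to\infty$.

We allow a bounded delay, so that all bidders in one auction can use the same estimate.

**ASSUMPTION A.4:** $G_1$ is an arbitrary belief. With each date $t$ is associated a date $t'\ge1$ such that $t-N<t'\le t$, where $N$ is fixed.

The learning recursions are

$$\xi_t=\beta(Q_t,G_{t'}),\qquad G_{t+1}(b)=G_t(b)+(t+1)^{-1}\big[K((b-\xi_t)/h_t)-G_t(b)\big].\tag{3.1}$$

Write $\beta_t\equiv\beta(\cdot,G_t)$ for the current strategy and $\|\cdot\|$ for the supremum norm. Let $\mathcal L$ be the set of weak limit points of $\{G_t\}$. The sequence is tight, and every member of $\mathcal L$ is supported in $[0,\bar b]$.

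Our last assumption measures utility in units of the action. For $q>0$, extend $b\mapsto\pi(q,b,q)$ to $b<0$ along its tangent at $0$. For $u>\max\{0,\pi(q,\bar b,q)\}$, let $\phi_q(u)$ be the unique point at which this function equals $u$. Thus $\phi_q(u)$ is the action that would give type $q$ utility $u$ at his own rank. The function $\phi_q$ is continuously differentiable with $\phi_q'<0$, and it is defined at $U(q,G)$ whenever $U(q,G)>0$.

**ASSUMPTION A.5:** There are $c_0,C_0>0$ such that the following holds for all $G\in\mathcal L$ and $q\in(0,1)$. The value $U=U(q,G)$ is positive, and for every maximizer $b$, with $r=G(b)$ and $s=|\phi_q'(U)|\,\pi_r(q,b,r)$,

$$s\ge c_0\qquad\text{and}\qquad b-\phi_q(U)\le s\,(r-q)\,e^{C_0(r-q)} .$$

This asks for a slope bounded below and a one-sided bound on curvature. The constants may be of any size. Sections 4 and 5 derive A.5 from primitives.

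**THEOREM 3.1:** Suppose A.1–A.5 hold for (3.1). Then:

(i) Every $G\in\mathcal L$ is an equilibrium, and $\gamma=G^{-1}$ satisfies

$$\gamma'(q)=m(q,\gamma(q),q),\qquad 0<q<1.\tag{3.2}$$

(ii) If $\mathcal L$ has a single element $G^*$, then $\|G_t-G^*\|\to0$, and $\beta_t\to(G^*)^{-1}$ uniformly on compact subsets of $(0,1]$.

**Remark 3.2:**

(a) A.3 permits $K$ to be the unit mass at $1$. Suppose that each agent computes $\xi_t$ and then plays $\xi_t+h_t$, so as to beat that action rather than tie with it. Apart from the prior, $G_t$ is then the ordinary empirical distribution of play. Our results therefore cover unsmoothed beliefs, as in Brown (1951), with a vanishing bid increment. A symmetric kernel with a bounded, compactly supported density is covered in the same way if agents add its half-width to their actions.

(b) The direction of smoothing matters. Reflect $K$ about zero and let $G_1$ be concentrated at zero. Then $\xi_t=0$ forever, although the limiting differential equation, which does not involve $K$, is unchanged. Global convergence cannot be deduced from that equation alone.

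## 4. SUFFICIENT CONDITIONS AND A RATE OF CONVERGENCE

Smoothness is enough for A.5 when the lowest action earns a positive payoff even at the lowest rank.

**ASSUMPTION B.1:** A.1 holds, $\pi$ is twice continuously differentiable, and $\pi(q,0,0)>0$ for all $q$.

**THEOREM 4.1:** Suppose B.1 and A.2–A.4 hold. Then (3.2) has a unique solution $\gamma^*$ in $D$ with $\gamma^*(0)=0$. Its distribution $G^*$ is an equilibrium, $\|G_t-G^*\|\to0$ and $\|\beta_t-\gamma^*\|\to0$.

No concavity, contraction or bound on the strength of feedback is required.

To state a rate, let $\gamma_G\equiv\min\{G^{-1},\bar b\}$ and

$$\mathcal E(G)\equiv\int_0^1\big[U(q,G)-\pi(q,\gamma_G(q),q)\big]\,dq .$$

The integrand is nonnegative. It measures the gain from deviating when each type takes the action, and holds the rank, that $G$ attributes to him.

**THEOREM 4.2:** Suppose B.1 and A.3(a) hold, and $\partial m/\partial q>0$ on $D$. Let $\{Q_t\}$ be i.i.d. uniform, $t'=t$ and $h_t=t^{-1/2}$. There is a constant $C$, independent of the initial belief, such that for $t\ge2$,

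$$E\,\mathcal E(G_t)+E\,\|G_t-G^*\|^2\le C\,t^{-1/2}\log t .$$

We do not claim that this rate is the best possible.

## 5. APPLICATIONS

Example 2.1 violates B.1, because the lowest bidder never wins. Assumption A.5 nevertheless holds, since the learning process itself keeps low types' ranks and payoffs at the right orders of magnitude.

List the signals of successive auctions as $Q_1,Q_2,\dots$, let $G_{t'}$ be the estimate at the start of the current auction, and set $\bar b=v(1,1)$. The following is our main result.

**THEOREM 5.1:** In Example 2.1, let $G_1$ be arbitrary and suppose that:

(5.1.1) the joint density of the signals is symmetric, affiliated, strictly positive and continuously differentiable on $[0,1]^N$;

(5.1.2) $v$ is continuously differentiable on $[0,1]^2$, with $\partial v/\partial x>0$, $\partial v/\partial y\ge0$ and $v(0,0)\ge0$;

(5.1.3) the signal vectors of successive auctions form a stationary ergodic sequence;

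(5.1.4) A.3 holds.

Let $G^*$ be the bid distribution of the MW equilibrium (2.1). Then, almost surely, $\|G_t-G^*\|\to0$ and $\beta_t\to\gamma^*$ uniformly on compact subsets of $(0,1]$. □

Condition (5.1.2) admits affiliated private values, pure common values and the intermediate cases.

**PROPOSITION 5.2:** Suppose A.2–A.4 hold, together with one of the following.

(5.2.1) In Example 2.2, $W$ and $c$ are twice continuously differentiable, $W_r>0$, $c_b>0$, $\partial(W_r/c_b)/\partial q>0$, and $W(q,1)-c(q,\bar b)<W(q,0)-c(q,0)$.

(5.2.2) In Example 2.3, $p$ and $\ell$ are twice continuously differentiable, $p$, $p'$, $\ell$ and $\ell'$ are positive on $[0,1]$, and $\bar b=p(1)$.

Then the conclusions of Theorem 4.1 hold. Those of Theorem 4.2 hold under its sampling, timing and bandwidth conditions. □

In the signaling interpretation of Example 2.2, the limit is Riley's (1979) least-cost separating outcome. In Example 2.3 it is $\gamma^*(q)=\ell(q)^{-1}\int_0^qp\,d\ell$.

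## 6. SUMMARY

Myopic agents who share a one-sided kernel estimate learn the equilibrium of smooth symmetric MW auctions without a binding reserve price, from any initial belief. The same is true in smooth nondegenerate games of rank with single crossing, where we also obtain a rate. In these games the stability hypothesis of the general theory of learning with feedback can be dispensed with.

Our agents are symmetric, share one estimate and know their own payoff function. In the auction this means that they know the signal model and learn only how their rivals bid. We have not treated separate private histories, learning of the signal model, or unshifted symmetric kernels. A rate for Example 2.1 and the asymptotic distribution of $G_t$ also remain open.

## 7. MATHEMATICAL APPENDIX

**Definitions and Notation:** The letters $c$ and $C$ denote positive constants that may change from line to line, and $\Rightarrow$ denotes weak convergence. Put $U_t(q)\equiv U(q,G_t)$ and $J_t(b)\equiv K((b-\xi_t)/h_t)$.

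By A.1(a), $\pi^+\equiv\max\{\pi,0\}$ is nonincreasing in $b$ and nondecreasing in $r$, strictly so where it is positive. Hence $b\mapsto\pi^+(q,b,G(b))$ is upper semicontinuous. By A.1(c) its maximum is $U(q,G)\ge\pi(q,0,0)$. The smallest maximizer exists, and it is $0$ when $U(q,G)=0$. Also $|U(q,G)-U(q,H)|\le C\|G-H\|$.

**LEMMA 7.1:** Let $q_n\to q$ and $H_n\Rightarrow G$. Then $U(q_n,H_n)\to U(q,G)$. If $b_n$ is optimal for $(q_n,H_n)$ and $(b_n,H_n(b_n))\to(b,r)$, then $r\le G(b)$ and $\pi(q,b,r)=U(q,G)$. If also $U(q,G)>0$, then $r=G(b)$, so $b$ is optimal for $(q,G)$.

**Proof:** Weak convergence and right continuity give $r\le G(b)$. Applying this along subsequences, we get $\limsup U(q_n,H_n)\le U(q,G)$.

The reverse inequality is trivial if $U(q,G)=0$. Otherwise an optimal action $a$ is less than $\bar b$ by A.1(c), and $\liminf H_n(a+\varepsilon)\ge G(a)$. So $\liminf U(q_n,H_n)\ge\pi^+(q,a+\varepsilon,G(a))$, and we let $\varepsilon\to0$.

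The remaining claims follow from continuity and from strict monotonicity in $r$. □

**LEMMA 7.2:** For $\eta,\delta>0$ there is $\kappa=\kappa(\eta,\delta)>0$ with the following property. If $b$ is optimal for $(q,G)$, $U(q,G)\ge\eta$, $q'\ge q+\delta$ and $b'<b$, then

$$\kappa\,(b-b')\le U(q',G)-\pi(q',b',G(b')).$$

Under the hypotheses of Theorem 4.2 one can take $\kappa=c(\eta)\,\delta$.

**Proof:** Put $u=U(q,G)$. For $z\in[b',b]$, monotonicity in the action gives

$$\pi^+(q,z,G(b'))\le u\le\pi(q,z,G(b)).$$

So there is a unique $\rho(z)\in[G(b'),G(b)]$ with $\pi(q,z,\rho(z))=u$. It satisfies $\rho(b)=G(b)$ and $\rho'=1/m(q,z,\rho)$. Therefore

$$\frac{d}{dz}\pi(q',z,\rho(z))=|\pi_b(q',z,\rho)|\left[\frac{m(q',z,\rho)}{m(q,z,\rho)}-1\right].$$

By A.1(b), the right side has a positive lower bound $\kappa$ on the compact set where $\pi(q,z,\rho)\ge\eta$ and $q'\ge q+\delta$. Integrate over $[b',b]$ and use $\pi(q',b',G(b'))\le\pi(q',b',\rho(b'))$.

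For the last claim, note that the points $(x,z,\rho)$ with $\pi(q,z,\rho)\ge\eta$ for some $q\le x$ form a compact subset of $D$. On it, $\partial m/\partial q$ is bounded away from zero. □

Lemma 7.2 has two consequences. First, among types with positive value, every optimal action of a lower type is at most every optimal action of a higher type. Thus $\beta(\cdot,G)$ is nondecreasing, and all but countably many types with positive value have a unique optimum.

Second, $\|G_{t'}-G_{t+1}\|\le C/t$, so $\xi_t$ is within $C/t$ of being optimal for $(Q_t,G_{t+1})$. If $U_{t+1}(q)\ge\eta$ and $Q_t\ge q+\delta$, it follows that $\beta_{t+1}(q)\le\xi_t+C/(\kappa t)$. By A.3(a),

$$J_t(\beta_{t+1}(q))\le\frac{C}{\kappa(\eta,\delta)\,t\,h_t}.\tag{a.1}$$

In words, a higher type's action adds almost nothing to the rank attained by a lower type, even when the two actions nearly coincide.

**Limit paths.** Fix $G\in\mathcal L$ and a sequence $n\to\infty$ along which $G_n\Rightarrow G$. Along a further subsequence, the empirical measures of $\{(t/n,Q_t,\xi_t):t\le n\}$ converge weakly to a measure $\mu$ on $[0,1]^2\times[0,\bar b]$. By A.2, its marginal on the first two coordinates is Lebesgue measure. For $0<\tau\le1$ define

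$$\Gamma_\tau(b)\equiv\tau^{-1}\mu([0,\tau]\times[0,1]\times[0,b]),\qquad u_\tau(q)\equiv U(q,\Gamma_\tau).$$

Since $tG_t=G_1+\sum_{j<t}J_j$ and $h_j\to0$, we have $G_{t_n}\Rightarrow\Gamma_\tau$ whenever $t_n\le n+1$ and $t_n/n\to\tau$. In particular $\Gamma_\tau\in\mathcal L$ and $\Gamma_1=G$.

For $\sigma<\tau$ we have $\|\Gamma_\tau-\Gamma_\sigma\|\le(\tau-\sigma)/\tau$. So $u_\tau(q)$ is locally Lipschitz in $\tau$, and we write $\dot u_\tau(q)$ for its derivative. Every point in the support of $\mu$ is a limit of points $(t/n,Q_t,\xi_t)$, so Lemma 7.1 applies to it when $\tau>0$.

**LEMMA 7.3:** Suppose A.1–A.4 hold. For almost every $q$, and almost every $\tau$ with $u_\tau(q)>0$, the optimal action $b=b_\tau(q)$ against $\Gamma_\tau$ is unique, and with $r=\Gamma_\tau(b)$,

$$\tau\,\dot u_\tau(q)\le\pi_r(q,b,r)\,(q-r).$$

**Proof:** By Lemma 7.1, the smallest and largest optimal actions are semicontinuous on the open set where $u_\tau(q)>0$. For each $\tau$ they differ for at most countably many $q$. By Fubini's theorem it therefore suffices to consider a point $(\tau,q)$ at which $u_\tau(q)>0$, the optimum is unique and the derivative exists.

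Fix $\delta>0$ and consider dates with $\tau-\theta\le t/n<\tau$. Let $o(1)$ denote a quantity that vanishes uniformly over these dates as $n\to\infty$ and then $\theta\to0$. Put $a_t=\beta_{t+1}(q)$. Lemma 7.1 and uniqueness give

$$a_t=b+o(1),\qquad G_{t+1}(a_t)=r+o(1),\qquad U_{t+1}(q)=u_\tau(q)+o(1).$$

By (a.1) and A.3(b), $J_t(a_t)\le1\{Q_t<q+\delta\}+o(1)$. Since $a_t$ was available at date $t$,

$$\begin{aligned}U_{t+1}(q)-U_t(q)&\le\pi(q,a_t,G_{t+1}(a_t))-\pi(q,a_t,G_t(a_t))\\&\le(t+1)^{-1}\big[\pi_r(q,b,r)\,(1\{Q_t<q+\delta\}-r)+o(1)\big].\end{aligned}$$

Summing over these dates and using A.2,

$$u_\tau(q)-u_{\tau-\theta}(q)\le(\theta/\tau)\big[\pi_r(q,b,r)(q+\delta-r)+o(1)\big].$$

Divide by $\theta$, let $\theta\to0$, and then let $\delta\to0$. □

**PROOF OF THEOREM 3.1:** (i) We first note that if $k\ge2C_0e^{2C_0}$ and $|d|\le1$, then

$$1-kd\le\exp(-kd\,e^{C_0d}).$$

This is trivial when $kd\ge1$. When $0\le kd<1$, we have $-\log(1-kd)\ge kd(1+kd/2)\ge kd\,e^{C_0d}$. When $d=-a<0$, the right side is at least $1+ka(1-C_0a)+k^2a^2e^{-2C_0}/2\ge1+ka$.

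Set $\lambda=2C_0e^{2C_0}/c_0$. In the notation of A.5, take $k=\lambda s$ and $d=r-q$, and let $w=e^{-\lambda\phi_q(U)}$. We obtain the tangent inequality

$$w\,[1+\lambda s(q-r)]\le w\,e^{-\lambda(b-\phi_q(U))}=e^{-\lambda b}.\tag{a.2}$$

The right side does not depend on the type.

Take $G\in\mathcal L$ and a limit path ending at $G$. Put $w_\tau(q)=\exp(-\lambda\phi_q(u_\tau(q)))$. For fixed $q\in(0,1)$ this is bounded and locally Lipschitz in $\tau$. Lemma 7.3 and (a.2) give, for almost every $q$ and $\tau$,

$$\frac{d}{d\tau}\,[\tau\,w_\tau(q)]\le e^{-\lambda b_\tau(q)}.$$

By Lemma 7.1, $\mu$ is concentrated on the graph $b=b_\tau(q)$. Integrating over $\tau$ and then $q$, with $\gamma=G^{-1}$,

$$\int_0^1w_1(q)\,dq\le\int e^{-\lambda b}\,d\mu=\int e^{-\lambda b}\,dG(b)=\int_0^1e^{-\lambda\gamma(q)}\,dq.\tag{a.3}$$

On the other hand, $G(\gamma(q))\ge q$, so $U(q,G)\ge\pi(q,\gamma(q),q)$. This implies $\phi_q(U(q,G))\le\gamma(q)$, that is, $w_1(q)\ge e^{-\lambda\gamma(q)}$. In view of (a.3), for almost every $q$,

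$$\pi(q,\gamma(q),q)=U(q,G)>0.\tag{a.4}$$

Because $U(\cdot,G)$ is continuous, both one-sided limits $\gamma(q\pm)$ satisfy (a.4) at every $q\in(0,1)$. They coincide because $\pi_b<0$. So $\gamma$ is continuous and (a.4) holds throughout $(0,1)$. Since $\pi_r>0$, (a.4) forces $G(\gamma(q))=q$. Hence $G$ is continuous and is an equilibrium.

Equation (3.2) follows by the usual incentive argument (cf. Mailath, 1987). For $q<q'$,

$$\pi(q,\gamma(q'),q')\le\pi(q,\gamma(q),q),\qquad\pi(q',\gamma(q),q)\le\pi(q',\gamma(q'),q').$$

By the mean value theorem, these bound $[\gamma(q')-\gamma(q)]/(q'-q)$ below and above by values of $m$ at intermediate points. Both bounds have the required limit as the two types approach each other.

(ii) Weak convergence to a continuous distribution function is uniform. Let $\gamma^*=(G^*)^{-1}$. The ordering of optimal actions and the continuity of $\gamma^*$ show that $\gamma^*(q)$ is the unique optimum for $q\in(0,1)$. The same holds at $q=1$, because actions above $\gamma^*(1)$ gain no rank. Lemma 7.1 now gives $\beta_t\to\gamma^*$ pointwise on $(0,1]$. Monotonicity makes the convergence uniform on compact subsets. □

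**PROOF OF THEOREM 4.1:** We verify the inequalities of A.5 for *every* belief. By compactness, choose $\eta>0$ with

$$2\eta\le\pi(q,0,0)-\pi^+(q,\bar b,r)\quad\text{for all }q,r .$$

For $u\ge\pi(q,0,0)-\eta$ we have $\phi_q'(u)=1/\pi_b(q,\max\{\phi_q(u),0\},q)$. On this range $|\phi_q'|$ is bounded, bounded away from zero and Lipschitz, uniformly in $q$.

Let $b$ be optimal, with rank $r$ and value $U$, and put $\psi(y)=-\phi_q(\pi(q,b,y))$. There is a uniform $d_0>0$ such that $\pi(q,b,y)\ge\pi(q,0,0)-\eta$ for all $y\in[0,1]$ with $y\ge r-d_0$. For such $y$, the derivative $\psi'$ is uniformly Lipschitz and lies between two positive constants. Since $\psi'(r)=s$, we get $s\ge c_0$ and $|\log(\psi'(y)/s)|\le C|y-r|$.

If $r-q\le d_0$, then

$$b-\phi_q(U)=\psi(r)-\psi(q)\le s(r-q)e^{C(r-q)} .$$

If $r-q>d_0$, the left side is bounded, so the same inequality holds with a larger $C$. Enlarging $C$ increases the right side for either sign of $r-q$. This proves A.5.

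Let $G\in\mathcal L$ and $\gamma=G^{-1}$. By (a.4), the graph of $\gamma$ lies in $\{\pi\ge2\eta\}$. Letting $q\to0$ gives $\pi(0,\gamma(0+),0)\ge\pi(0,0,0)$, so $\gamma(0+)=0$. Since $m$ is locally Lipschitz on $D$, this initial condition and (3.2) determine $\gamma$. As $\mathcal L$ is nonempty, the solution exists and Theorem 3.1(ii) applies. Convergence of $\beta_t$ is uniform near zero as well, because $0\le\beta_t(q)\le\beta_t(\varepsilon)$ for $q\le\varepsilon$. □

**PROOF OF THEOREM 4.2:** By the preceding proof, (a.2) holds for every belief, and $U_t\ge2\eta$. Put

$$r_t(q)=G_t(\beta_t(q)),\qquad w_t(q)=e^{-\lambda\phi_q(U_t(q))},\qquad P_t(q)=\lambda\,w_t(q)\,|\phi_q'(U_t(q))|\,\pi_r(q,\beta_t(q),r_t(q)).$$

Both $w_t$ and $P_t$ are nonnegative and uniformly bounded.

*Step 1: strategies move slowly.* For $q\le1-\delta$, Lemma 7.2 gives $\beta_{t+1}(q)\le\beta_t(q+\delta)+C/(t\delta)$, and likewise with $t$ and $t+1$ interchanged. Taking $\delta=t^{-1/2}$ and using monotonicity,

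$$\int_0^1|\beta_{t+1}-\beta_t|\,dq\le Ct^{-1/2}.$$

We have $|U_{t+1}-U_t|\le C/t$, and $\pi_r\ge c$ on $\{\pi\ge\eta\}$. Hence $|r_{t+1}-r_t|\le C(|\beta_{t+1}-\beta_t|+1/t)$, and so $\int_0^1|P_{t+1}-P_t|\,dq\le Ct^{-1/2}$.

*Step 2: the bound on $\mathcal E$.* Write $b=\beta_{t+1}(q)$ and $r=r_{t+1}(q)$. Then $G_t(b)=r-(J_t(b)-r)/t$. Since $b$ was available at date $t$, a Taylor expansion gives, for $t$ beyond a fixed date,

$$t\,[w_{t+1}(q)-w_t(q)]\le P_{t+1}(q)\,(J_t(b)-r)+C/t .$$

Adding $w_{t+1}(q)$ and using (a.2),

$$(t+1)w_{t+1}(q)-tw_t(q)\le e^{-\lambda\beta_{t+1}(q)}+P_{t+1}(q)\,(J_t(b)-q)+C/t .$$

For $q<Q_t$, (a.1) gives $J_t(b)\le\min\{1,\,Ct^{-1/2}/(Q_t-q)\}$. The integral of this bound over $q$ is at most $Ct^{-1/2}\log t$. For $q\ge Q_t$ we use $J_t(b)\le1$. Together with Step 1, this yields

$$\int_0^1[(t+1)w_{t+1}-tw_t]\,dq\le\int_0^1\big[e^{-\lambda\beta_t(q)}+P_t(q)\,(1\{Q_t\le q\}-q)\big]\,dq+Ct^{-1/2}\log t .$$

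Because $Q_t$ is independent of $G_t$, the integral on the right has expectation $Ee^{-\lambda\xi_t}$. Moreover,

$$n\int_0^1e^{-\lambda\gamma_{G_n}(q)}\,dq\ge n\int e^{-\lambda b}\,dG_n(b)\ge\sum_{t<n}\big(e^{-\lambda\xi_t}-\lambda h_t\big).$$

Summing over $t<n$, we obtain

$$E\int_0^1\big[w_n(q)-e^{-\lambda\gamma_{G_n}(q)}\big]\,dq\le Cn^{-1/2}\log n .$$

The integrand is at least $c\,[\gamma_{G_n}(q)-\phi_q(U_n(q))]\ge0$. The extended map $b\mapsto\pi(q,b,q)$ is uniformly Lipschitz, so this is in turn at least $c\,[U_n(q)-\pi(q,\gamma_{G_n}(q),q)]$. The bound on $E\,\mathcal E(G_n)$ follows.

*Step 3: $\|G-G^*\|^2\le C\,\mathcal E(G)$ for every belief $G$.* Take $\delta>\mathcal E(G)^{1/2}$. We may assume $\delta<\min\{\eta,1/2\}$. Let $e(q)$ be the integrand of $\mathcal E(G)$. Averaging over $q_0\in(0,\delta)$, we find a grid $q_k=q_0+k\delta$ in $(0,1)$ with $\sum_ke(q_k)<\delta$.

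Put $\gamma_k=\gamma_G(q_k)$. Then $\pi(q_k,\gamma_k,q_k)\ge\pi(q_k,0,0)-\eta\ge\eta$. By the choice of $\eta$, $\gamma_k<\bar b$, so $\gamma_k=G^{-1}(q_k)$. For all $j$ and $k$,

$$\pi(q_k,\gamma_j,q_j)\le U(q_k,G)=\pi(q_k,\gamma_k,q_k)+e(q_k).$$

Take $j=k-1$ and use $\pi_b\le-c$ on $\{\pi\ge\eta\}$ to get $0\le\gamma_k-\gamma_{k-1}\le C\delta$. Comparison with the action $0$ similarly gives $\gamma_0\le C\delta$. Expanding the two inequalities between neighboring types,

$$\gamma_{k+1}-\gamma_k=\delta\,m(q_k,\gamma_k,q_k)+O\big(\delta^2+e(q_k)+e(q_{k+1})\big).$$

This is Euler's scheme for (3.2) with total error $O(\delta)$, and $m$ is Lipschitz on $\{\pi\ge\eta\}$. The discrete Gronwall inequality gives $\max_k|\gamma_k-\gamma^*(q_k)|\le C\delta$. Since $m\ge c$ along $\gamma^*$, the function $G^*$ is Lipschitz. Monotonicity now gives $\|G-G^*\|\le C\delta$. □

**PROOF OF THEOREM 5.1:** The ergodic theorem gives A.2 almost surely. Fix a realization on which it holds. Constants below are independent of $q$ and of the limit path.

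*Step 0: Assumption A.1.* If $p$ is the joint density of the signals, then

$$f(y|x)=(N-1)\,y^{N-2}\int_{[0,1]^{N-2}}p(x,y,yz)\,dz .$$

The integral is positive and continuously differentiable. Hence $f(y|x)\le Cy^{N-2}$, $cy^{N-1}\le F(y|x)\le Cy^{N-1}$, and $e^{C_0y}f(y|x)$ is nondecreasing in $y$ for some $C_0>0$.

MW (1982, Section 3) show that $X_1$ and $Y$ are affiliated: for $x'>x$, the ratio $f(y|x')/f(y|x)$ is nondecreasing in $y$. Consequently $f(r|x)/F(r|x)$ is nondecreasing in $x$, and the law of $Y$ given $Y\le r$ and $X_1=x$ is stochastically nondecreasing in $x$. By (5.1.2), raising $x$ from $q$ to $q'$ raises $E[v(x,Y)\mid Y\le r,X_1=x]$ by at least $c(q'-q)$. Thus

$$\pi(q,b,r)\ge0\ \text{ and }\ q'>q\quad\text{imply}\quad\pi(q',b,r)\ge c\,(q'-q)\,r^{N-1}.\tag{a.5}$$

If $\pi(q,b,r)>0$, then $r>0$ and $b<v(q,r)$. So $\pi_b=-F(r|q)<0$ and $\pi_r=[v(q,r)-b]f(r|q)>0$, and $m$ is strictly increasing in the type. With (a.5), this proves A.1(a) and (b). Part (c) is immediate.

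A bidder with zero value bids zero, so in every case

$$\xi_t\le v(Q_t,G_{t'}(\xi_t)).\tag{a.6}$$

*Step 1: upper bounds on $\mathcal L$.* Put $v_0=v(0,0)$. Suppose $a\in[0,v_0]$ is such that, for all beliefs in $\mathcal L$, every optimal bid with positive payoff is at least $a$. We claim that

$$U(q,G)\le\pi(q,a,q)\quad\text{for all }q\text{ and all }G\in\mathcal L .\tag{a.7}$$

Take a limit path ending at $G$, a type $q$ to which Lemma 7.3 applies, and $\varepsilon>0$. Whenever $u_\tau(q)\ge\pi(q,a,q)+\varepsilon$, the optimal rank $r$ satisfies $\pi(q,a,r)\ge\pi(q,a,q)+\varepsilon$. Since $\pi(q,a,\cdot)$ is nondecreasing and Lipschitz, $r-q\ge c\varepsilon$. Also $\pi_r$ is bounded away from zero on $\{\pi\ge\varepsilon\}$. So $\tau\dot u_\tau(q)\le-c(\varepsilon)$ for almost all such $\tau$.

If $u_1(q)>\pi(q,a,q)+\varepsilon$, then going backward in time gives $u_\tau(q)\ge u_1(q)+c(\varepsilon)\log(1/\tau)$ for all $\tau$. This contradicts boundedness. Thus (a.7) holds for almost all $q$, and by continuity for all $q$.

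With $a=0$, (a.7) gives $U(0,G)=0$. Hence no $G\in\mathcal L$ has mass below $v_0$, and we may take $a=v_0$. This gives $U(q,G)\le Cq^N$.

Now let $b$ be optimal for $q>0$ with positive payoff, and let $r=G(b)$. For $q\le1/2$, (a.5) gives $cq\,r^{N-1}\le U(2q,G)\le Cq^N$. The resulting bound on $r$ is trivial for $q>1/2$. So in all cases

$$b\ge v_0,\qquad r\le Cq .\tag{a.8}$$

*Step 2: $U(q,G)\ge cq^N$ on $\mathcal L$.* Fix $q>0$ and a limit path ending at $G$.

Suppose $u_\tau(q)>0$, with optimal bid $b$ and rank $r$. By (a.8), $\pi_r(q,b,y)\le Cq^{N-1}$ for $y\le r$. For $\sigma>\tau$ we have $\Gamma_\sigma(b)\ge r\tau/\sigma$, so keeping the bid $b$ shows that

$$u_\sigma(q)\ge u_\tau(q)-Cq^N(1-\tau/\sigma).\tag{a.9}$$

This is also true when $u_\tau(q)=0$.

Next suppose $u_\tau(q)<\varepsilon q^N$, and let $(\tau,x,b)$ be in the support of $\mu$, with $x\le q/2$. By Lemma 7.1 and (a.6), there is $r\le\Gamma_\tau(b)$ with $\pi(x,b,r)\ge0$ and $b\le v(x,r)$. By (a.5), $cq\,r^{N-1}\le u_\tau(q)$, and so $r\le C\varepsilon^{1/(N-1)}q$. By (5.1.2), we can fix $\varepsilon$, independently of $q$, so small that

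$$b\le v(q/2,0)+Cr\le v(3q/4,0)\equiv b_q .$$

If $u_1(q)\ge\varepsilon q^N/2$, there is nothing to prove. Otherwise (a.9) provides $\theta>0$, independent of $q$, such that $u_\tau(q)<\varepsilon q^N$ for all $\tau\in[1-\theta,1]$. During that interval all types up to $q/2$ bid at most $b_q$. Therefore $G(b_q)\ge\theta q/2$, and

$$U(q,G)\ge[v(q,0)-b_q]\,F(\theta q/2\,|\,q)\ge cq^N .$$

*Step 3: Assumption A.5.* Here $\phi_q(u)=[\pi(q,0,q)-u]/F(q|q)$, so $s=\pi_r(q,b,r)/F(q|q)$. Both $v(q,y)$ and $e^{C_0y}f(y|q)$ are nondecreasing in $y$, and $v(q,r)>b$. It follows that

$$\pi_r(q,b,y)\le e^{C_0(r-y)}\,\pi_r(q,b,r)\quad\text{for }y\le r,$$

with the reverse inequality for $y\ge r$.

Integrating over $[0,r]$ gives $U\le e^{C_0}r\,\pi_r(q,b,r)$. By Steps 1 and 2,

$$s\ge\frac{c\,q^N}{q\cdot q^{N-1}}=c .$$

Integrating between $q$ and $r$ gives, for either sign of $r-q$,

$$b-\phi_q(U)=\frac1{F(q|q)}\int_q^r\pi_r(q,b,y)\,dy\le s\,(r-q)\,e^{C_0(r-q)} .$$

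So A.5 holds.

*Step 4: the limit.* Let $G\in\mathcal L$ and $\gamma=G^{-1}$. By Theorem 3.1(i),

$$\gamma'(q)=[v(q,q)-\gamma(q)]\,f(q|q)/F(q|q).$$

Step 1 and (a.4) give $v_0\le\gamma(q)<v(q,q)$, so $\gamma(0+)=v_0$. The function (2.1) satisfies the same equation and initial condition. The squared difference of two solutions is nonincreasing, and here it vanishes at $0+$. Hence $\gamma=\gamma^*$, and Theorem 3.1(ii) completes the proof. □

**PROOF OF PROPOSITION 5.2:** Under (5.2.1), add a constant to $\pi$ so that it is everywhere positive. This changes neither (3.1) nor $\mathcal E$. Then $D$ is the whole domain and $m=W_r/c_b$.

Under (5.2.2), $D=\{b<p(q)\}$ and $m=[p(q)-b]\,\ell'(r)/\ell(r)$.

In both cases B.1 holds and $\partial m/\partial q>0$ on $D$, so Theorems 4.1 and 4.2 apply. □
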